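\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dint}[1]{\llbracket #1\rrbracket}

\title{Aperiodic precedence graphs and consistency of P-time event graphs under Sturmian and morphic schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A P-time event graph whose time windows switch according to a schedule gives rise to infinitely many precedence constraints. Their solvability, called consistency, is known to be decidable for ultimately periodic schedules. We study aperiodic schedules, assuming that all time bounds are rational. We prove that consistency, under loose or strict initial conditions, is decidable for every Sturmian schedule (given by an oracle for its letters) and for the Thue--Morse schedule. If one of these schedules is consistent under loose initial conditions, then so is every schedule that uses only its factors of a certain computable length. For arbitrary primitive morphic schedules, we show that weak consistency is decidable, and so is the consistency of all schedules with the same factors. In contrast, the consistency of a single primitive morphic schedule is at least as hard as the positivity problem (strict conditions) or the ultimate positivity problem (loose conditions) for linear recurrences, even in a fixed net with two transitions.
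\end{abstract}

\noindent\textbf{Keywords:} Precedence graphs, P-time event graphs, Sturmian words, max-plus automata

\section{Introduction}

A production line that handles several kinds of products changes its time windows from one cycle to the next, following a schedule. If the line is modeled by a P-time event graph (P-TEG), its firing times must obey infinitely many inequalities of the form $y\geq c+x$. The line can run forever exactly when these \emph{precedence constraints} have a real solution, in which case the schedule is called consistent.

The available tests for consistency need the constraints to repeat periodically from some point on. Yet some very regular schedules never repeat. The most even way of mixing two products in an irrational ratio is a Sturmian word \cite{altman}, and the Thue--Morse word is a classical rule for taking turns. This paper asks whether consistency can still be verified under such schedules, and whether longest paths are still found within a bounded part of the precedence graph.

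\subsection{Literature review}

For constant time windows and loose initial conditions, consistency was characterized through periodic trajectories by Lee and Park \cite{lee} and by Munier Kordon \cite{munier}. Declerck \cite{declerck} related it to the convergence of a sequence of matrices. Weak consistency, the existence of trajectories of every finite length, was studied in \cite{weak}. Switching time windows were treated in \cite{switched} for periodic and intermittently periodic schedules.

Our starting point is the work of Zorzenon and Raisch \cite{ZR}. They prove that countably many precedence constraints are solvable if and only if their graph has no $\infty$-weight path (see also \cite{ASW} for this criterion in optimal transport). For periodic graphs with $n$ nodes per level, they show that Declerck's sequence stabilizes within $n^2$ steps if there is no such path. This gives an algorithm for ultimately periodic graphs, which covers strict initial conditions and ultimately periodic schedules. The proof translates pieces of paths along the graph, which cannot be done freely without periodicity. We know of no earlier consistency test for aperiodic schedules.

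The acceptance of a morphic or effectively uniformly recurrent word by a finite automaton is decidable \cite{carton,semenov}. This would answer our question if the delays between firings were confined to a known bounded range, but consistency allows them to diverge. Max-plus matrix products driven by stationary sequences have also been studied \cite{mairesse}. Growth rates do not determine consistency, however: when two rates are equal, the answer depends on sublinear fluctuations.

We borrow several ideas. Lemma~\ref{le:monoid} is a finitary version of known properties of uniformly recurrent words in finite monoids \cite{semenov,almeida}. Determinization by normalized vectors is due to Gaubert \cite{gaubert}. Section~\ref{se:sturm} uses finite extensions of subshifts (see \cite{veech,density}), Boshernitzan's criterion for unique ergodicity \cite{bosh}, and the link between bounded sums and potentials, which goes back to \cite{GH} and was developed for substitutive and Sturmian words in \cite{adam,BC}.

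\subsection{Our contributions}

All our results assume rational constants. In Section~\ref{se:graphs}, we express consistency through max-plus automata.

Section~\ref{se:ur} deals with an arbitrary uniformly recurrent schedule $w$. Suppose that all schedules with the same factors as $w$ are consistent. We prove that there is a number $\ell$ such that consistency extends to all schedules whose factors of length $\ell$ occur in $w$, and such that the analogue of Declerck's sequence stabilizes after $\ell$ steps (Theorem~\ref{th:local}).

In Section~\ref{se:sturm}, we decide whether a max-plus automaton is bounded above on the factors of a Sturmian or primitive morphic word (Theorem~\ref{th:automata}). Within these classes, we also identify the schedules, called unbiased, whose consistency always implies that of all schedules with the same factors.

Section~\ref{se:pteg} contains the main result, Theorem~\ref{th:main}: consistency under loose or strict initial conditions is decidable for all Sturmian schedules and all unbiased primitive morphic schedules, including the Thue--Morse word. We give no bound on the running time. Theorem~\ref{th:hard} shows that an extension to all primitive morphic schedules would decide the positivity and ultimate positivity problems for linear recurrences.

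\subsubsection*{Notation}
We write $\dint{a,b}=\{a,\dots,b\}$, and $\otimes$ for the max-plus matrix product. For a word $w=w_1w_2\cdots$, we set $w(k,N]=w_{k+1}\cdots w_N$. These finite words are the \emph{factors} of $w$. They form the set $F(w)$, and those of length $\ell$ form $F_\ell(w)$. Paths may repeat nodes unless they are called elementary.

\section{Precedence graphs generated by a schedule}\label{se:graphs}

\subsection{Schedules}

A \emph{schedule} is an infinite word $w$ over a finite set $\Sigma$ of \emph{modes}. It is \emph{uniformly recurrent} if each factor occurs in all sufficiently long factors. A finite or infinite word is \emph{$\ell$-admissible} (for $w$) if its factors of length at most $\ell$ belong to $F(w)$. The \emph{hull} of $w$ is the compact set of schedules that are $\ell$-admissible for every $\ell$. If $w$ is uniformly recurrent, its hull consists of the schedules with the same factors as $w$, and periodic $\ell$-admissible schedules exist for each $\ell$.

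\begin{definition}
A schedule is \emph{mechanical} with slope $\alpha\in(0,1)$ if, for some $\xi\in\R$,
\[
w_k=\lfloor \xi+k\alpha\rfloor-\lfloor \xi+(k-1)\alpha\rfloor\qquad\text{for all }k\geq1,
\]
or if the same holds with ceilings. It is \emph{Sturmian} if $\alpha$ is irrational.

A schedule is \emph{primitive morphic} if $w=\theta(\lim_k\sigma^k(c_0))$. Here $\sigma$ is a substitution on a finite alphabet, some power of $\sigma$ maps each letter to a word containing all letters, $c_0$ is a proper prefix of $\sigma(c_0)$, and the morphism $\theta$ maps letters to nonempty words over $\Sigma$.
\end{definition}

The Thue--Morse word $0110\,1001\cdots$ is obtained from $\sigma(0)=01$, $\sigma(1)=10$. An algorithm receives a primitive morphic schedule as the triple $(\sigma,\theta,c_0)$, and a Sturmian schedule as an oracle for its letters. Both classes have the following standard properties \cite{fogg,queffelec}.
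\begin{enumerate}[label=(S\arabic*)]
\item The schedule is uniformly recurrent, and each factor $u$ has a frequency $\nu(u)>0$.
\item $\limsup_{\ell\to\infty}\ \ell\cdot\min_{u\in F_\ell(w)}\nu(u)>0$.
\item The sets $F_\ell(w)$, and the sign of any integer combination of frequencies, can be computed.
\end{enumerate}
In the Sturmian case, the $\ell+1$ factors of length $\ell$ correspond to the intervals into which $0,-\alpha,\dots,-\ell\alpha$ cut $\R/\Z$. Their frequencies are the lengths of these intervals. They lie in $\Z+\Z\alpha$, and they are at least $1/(2\ell+2)$ when $\ell+1$ is the denominator of a convergent of $\alpha$. The first $N$ letters determine the irrational number $\alpha$ up to $1/N$, which gives (S3).

In the morphic case, each factor of length $\ell$ occurs in a word $\theta\sigma^k(cc')$ of length $O(\ell)$, where $cc'$ is a factor of the fixed point. The frequencies of the words $cc'$ form a Perron eigenvector of an integer matrix. Hence all frequencies are computable algebraic numbers, of size $\Omega(1/\ell)$.

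\begin{definition}
A schedule satisfying (S1) is \emph{unbiased} if, for every $\ell$ and every $h:F_\ell(w)\to\Z$ with $\sum_u\nu(u)h(u)=0$, the sums
\begin{equation}\label{eq:sums}
\sum_{k=0}^{N-1}h(w(k,k+\ell]),\qquad N\geq0,
\end{equation}
are bounded below whenever they are bounded above.
\end{definition}

\begin{lemma}\label{le:unbiased}
All Sturmian schedules and the Thue--Morse schedule are unbiased.
\end{lemma}
\begin{proof}
The indicator function of the interval $[-i\alpha,-j\alpha)$ of $\R/\Z$, minus its length, equals $\{\xi+j\alpha\}-\{\xi+i\alpha\}$, where braces denote fractional parts. This expression telescopes along $\xi,\xi+\alpha,\dots$, so the sums \eqref{eq:sums} are bounded for Sturmian schedules. Using ceilings changes at most two letters.

For the Thue--Morse word, let $\epsilon_j=(-1)^{w_{j+1}}$ and $E(N)=\sum_{j<N}(\epsilon_j\epsilon_{j+1}+\frac13)$. From $\epsilon_{2j}=-\epsilon_{2j+1}=\epsilon_j$ we get $E(2N)=-E(N)$ and $E(2N+1)=-E(N)-\frac23$. Thus $E(N)=O(\log N)$. Moreover, $E(4N+1)=E(N)-\frac23$ and $E(4N+2)=E(N)+\frac23$, so $E$ is unbounded in both directions.

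If $2^s\geq\ell$, the terms of \eqref{eq:sums} with $2^sj\leq k<2^s(j+1)$ add up to a function of $(\epsilon_j,\epsilon_{j+1})$, which we write as $a_0+a_1\epsilon_j+a_2\epsilon_{j+1}+a_3(\epsilon_j\epsilon_{j+1}+\frac13)$. The sum of the first $2^sN$ terms is then $a_0N+a_3E(N)+O(1)$. Zero mean forces $a_0=0$, and an upper bound forces $a_3=0$.
\end{proof}

\subsection{Precedence constraints and graphs}

Consider real vectors $x(0),x(1),\ldots\in\R^n$. Each mode is given a finite set of precedence constraints on $2n$ variables. Under the schedule $w$, the pair $(x(k-1),x(k))$ must satisfy the constraints of mode $w_k$, for every $k\geq1$. \emph{All constants are assumed rational}; after scaling, they are integers.

The schedule is \emph{consistent} if these constraints have a solution, and \emph{strictly consistent} if they have one with $x_1(0)=\dots=x_n(0)$. It is \emph{weakly consistent} if the constraints of each finite prefix have a solution.

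For a finite or infinite word $u$, the precedence graph $\G(u)$ has a node $(i,k)$, of \emph{level} $k$, for each variable $x_i(k)$. Each constraint $y\geq c+x$ gives an arc of weight $c$ from $x$ to $y$. The arcs contributed by one letter form a \emph{slice}. As in \cite{ZR}, the graph has an \emph{$\infty$-weight path} if the weights of the paths from some node to some node are not bounded above.

\begin{theorem}[{\cite[Theorem 2]{ZR}}]\label{th:gallai}
Let $I$ be countable and $A_{ij}\in\R\cup\{-\infty\}$. The constraints $x_i\geq A_{ij}+x_j$, $i,j\in I$, have a real solution if and only if their graph has no $\infty$-weight path.
\end{theorem}

In particular, $w$ is weakly consistent if and only if $\G(w)$ has no circuit of positive weight.

\subsection{Max-plus automata}

An \emph{automaton} $\A$ has a finite set $Q$ of states, some of them initial and some final, and finitely many transitions. Each transition carries a letter and an integer weight. Let $\mu(u)_{qq'}$ be the largest weight of a run from $q$ to $q'$ reading $u$. Let $\A(u)$ be the largest weight of an \emph{accepting} run on $u$, that is, a run from an initial to a final state. An empty maximum is $-\infty$.

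\begin{definition}
The automaton $\A$ is \emph{pointwise bounded} on $w$ if $\sup_N\A(w(k,N])<+\infty$ for each $k$. It is \emph{uniformly bounded} on $w$ if $\sup_{u\in F(w)}\A(u)<+\infty$.
\end{definition}

We encode the precedence graph with the states $\dint{-2n,2n}^n$, keeping only the heaviest of any parallel arcs within a slice. Each set $E$ of arcs in the slice of mode $a$ gives a transition with letter $a$, whose weight is the total weight of $E$. Its source is the vector of outdegrees minus indegrees of $E$ at the lower level of the slice. Its target is the vector of indegrees minus outdegrees at the upper level. Let $\A_{ij}$ be this automaton with initial state $\mathbf e_j-\mathbf e_i$ (a difference of unit vectors) and final state $0$, and put $\Pi(u)_{ij}=\A_{ij}(u)$. Since $E$ may be empty, $\Pi(u)$ does not decrease when letters are appended to $u$.

\begin{lemma}\label{le:encoding}
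\begin{enumerate}[label=(\alph*)]
\item $\A_{ii}(u)>0$ if and only if $\G(u)$ has a positive circuit. If there is none, $\Pi(u)_{ij}$ is the largest weight of a (possibly empty) path from $(j,0)$ to $(i,0)$ in $\G(u)$.
\item A schedule is consistent if and only if it is weakly consistent and all $\A_{ij}$ are pointwise bounded on it.
\item A consistent schedule $w$ is strictly consistent if and only if $\Pi(w(0,N])_{ij}\leq0$ for all $i,j,N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Accepting runs correspond to sets of arcs with degree imbalance $\mathbf e_j-\mathbf e_i$ at level $0$ and none elsewhere. Such a set splits into circuits and, if $i\neq j$, one path from $(j,0)$ to $(i,0)$. Conversely, each elementary path of this kind is such a set, and so is each elementary circuit when $i=j$.

(b) A solution gives $\A_{ij}(w(k,N])\leq x_i(k)-x_j(k)$. For the converse we argue as in \cite[Appendix C]{ZR}. Fix two nodes of level at most $k$. Without positive circuits, only elementary paths between them matter. Such a path consists of boundedly many arcs of the first $k$ slices and at most $n$ subpaths that join nodes of level $k$ through later slices. Its weight is therefore bounded, and Theorem~\ref{th:gallai} applies.

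(c) Necessity follows from the inequality in (b). For sufficiency, add arcs of weight $0$ between all nodes of level $0$. The part of a path between its first and last visits to level $0$ has nonpositive weight. Hence no $\infty$-weight path is created.
\end{proof}

\section{Uniformly recurrent graphs}\label{se:ur}

In this section, $w$ is any uniformly recurrent schedule.

\subsection{Definitions}

\begin{definition}
A number $\ell$ is a \emph{horizon} for $\A$ if every $\ell$-admissible finite word $u$ has a prefix $u'$ of length at most $\ell$ with $\A(u')\geq\A(u)$.
\end{definition}

Any number larger than a horizon is a horizon. Given $F_\ell(w)$, one can test whether $\ell$ is a horizon. For each $z\in F_\ell(w)$, the $\ell$-admissible words that start with $z$ form a regular language. The supremum of $\A$ on this language is found by a longest-path computation in a finite graph, and is then compared with the values of $\A$ on the prefixes of $z$.

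We call an automaton \emph{deterministic} if all states are initial and final, and each state $q$ has exactly one transition for each letter $a$. We denote its target by $qa$ and its weight by $f(q,a)$. The next definition extracts deterministic automata from an arbitrary one.

\begin{definition}
A \emph{channel} of $\A$ consists of nonempty words $v,p$, a finite nonempty set of words $B$, and a nonempty set $K\subseteq Q$, such that:
\begin{enumerate}[label=(C\arabic*)]
\item each $b\in B$ starts with $p$ and ends with $v$, and $bp$ is not a prefix of $b'p$ for distinct $b,b'\in B$;
\item each $q\in K$ is reached from an initial state by a suffix of $v$, and reaches a final state by a prefix of $p$;
\item for each $b\in B$, the $K\times K$ submatrix $M_b$ of $\mu(b)$ has only finite entries.
\end{enumerate}
\end{definition}

Given a channel, define $\tilde b$ by $bp=p\tilde b$. By (C1), the words $\tilde b$ end with $p$ and form a prefix code. Let $\Delta$ be the largest difference between two entries of one of the matrices $M_b$.

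The \emph{channel automaton} $\D$ stores a row vector $z\in\dint{-\Delta,0}^K$ with largest entry $0$, together with a proper prefix of a word $\tilde b$. It appends each letter to this prefix. When a word $\tilde b$ is completed, the transition has weight $\lambda=\max_q(z\otimes M_b)_q$, the vector becomes $z\otimes M_b$ with $\lambda$ subtracted from each entry, and the prefix is cleared. If the stored word cannot be completed, the automaton moves to a sink. All other transitions have weight $0$.

The entries of $z\otimes M_b$ differ by at most $\Delta$, so $\D$ is a well-defined deterministic automaton. The entries of a product $M_{b_1}\otimes\dots\otimes M_{b_m}$, $m\geq1$, differ by at most $2\Delta$. Therefore, for every $q\in K$, a run that starts with an empty stored prefix and reads $\tilde b_1\cdots\tilde b_m$ has a weight $\omega$ satisfying
\begin{equation}\label{eq:channel}
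|\omega-(M_{b_1}\otimes\dots\otimes M_{b_m})_{qq}|\leq2\Delta.
\end{equation}

\subsection{Existence of a finite horizon}

The following lemma replaces periodicity. It is proven in Appendix~\ref{ap:monoid}.

\begin{lemma}\label{le:monoid}
Let $\varphi$ be a morphism from $\Sigma^*$ to a finite monoid.
\begin{enumerate}[label=(\alph*)]
\item For all large $\ell$, each $\ell$-admissible finite word $u$ has a prefix and a suffix, both of length at most $\ell$, with image $\varphi(u)$.
\item For each $m\geq1$, there are words $v,p$ of length at least $m$, a finite set $B$ satisfying (C1), and an idempotent $e$, such that $\varphi(B)=\{e\}$ and some suffix of $w$ is a concatenation of words of $B$.
\end{enumerate}
\end{lemma}

We apply it first to the morphism $\beta(u)=\{(q,q')\mid\mu(u)_{qq'}\neq-\infty\}$, with values in the monoid of relations on $Q$.

\begin{lemma}\label{le:horizon}
An automaton is uniformly bounded on $w$ if and only if it has a horizon.
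\end{lemma}
\begin{proof}
A horizon clearly gives a bound. Conversely, let $\A\leq M$ on $F(w)$, with $M\geq0$ an integer. Let $W$ bound the absolute values of the transition weights. Take $\ell_0$ from Lemma~\ref{le:monoid}(a) for $\beta$, and put $c=\ell_0W$ and $D=M+2c$.

Consider an accepting run on a factor $u_1u_2u_3$. Replace $u_1$ by a suffix and $u_3$ by a prefix, of length at most $\ell_0$ and with the same images under $\beta$. The resulting word is still a factor, and it has an accepting run with the same middle part. Hence this middle part has weight at most $D$.

Let $\LL$ be the set of words having an accepting run with a segment of weight greater than $D$. We have just shown that $\LL\cap F(w)=\emptyset$. The language $\LL$ is regular, because the partial sums of a shortest such segment are integers in $\dint{0,D+W}$. For $m\in\dint{-c,D}$, let $\LL_m$ be the regular language of words having an accepting run of weight $m$ whose partial sums stay in $\dint{-c-D,D}$. Take $\ell\geq\ell_0$ from Lemma~\ref{le:monoid}(a) for a morphism $\varphi$ that recognizes $\LL$ and all the $\LL_m$.

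Let $u$ be $\ell$-admissible, with $m=\A(u)\neq-\infty$. If $m<-c$, a prefix of length at most $\ell_0$ with the same image under $\beta$ has value at least $-c$, and we are done. Otherwise, choose a prefix $u'$ of length at most $\ell$ with $\varphi(u')=\varphi(u)$. Since $u'\in F(w)$, neither $u'$ nor $u$ belongs to $\LL$. The partial sums of an optimal run on $u$ therefore lie in $\dint{m-D,D}$. Thus $u\in\LL_m$, so $u'\in\LL_m$ and $\A(u')\geq m$.
\end{proof}

The next lemma reduces boundedness questions to deterministic automata. Its proof is in Appendix~\ref{ap:channel}.

\begin{lemma}\label{le:channel}
\begin{enumerate}[label=(\alph*)]
\item If $\A$ is pointwise (resp., uniformly) bounded on a schedule, then so are all its channel automata.
\item If all channel automata of $\A$ are uniformly bounded on $w$, then so is $\A$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:baire}
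If $\A$ is pointwise bounded on every schedule in the hull of $w$, then it is uniformly bounded on $w$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:channel}, we may assume that $\A$ is deterministic. For $M=0,1,\dots$, consider the closed set of schedules in the hull all of whose prefixes have value at most $M$. These sets cover the hull. By Baire's theorem, one of them contains all schedules in the hull that start with some factor $z$. From any position of $w$, an occurrence of $z$ starts within a bounded number $R$ of letters. Hence every run on a factor has weight at most $RW+M$, with $W$ as above.
\end{proof}

\begin{theorem}\label{th:local}
Let the constants be rational and let $w$ be uniformly recurrent. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every schedule in the hull of $w$ is consistent;
\item all automata $\A_{ij}$ are uniformly bounded on $w$;
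\item for some $\ell$, every $\ell$-admissible schedule $w'$ is consistent and satisfies $\Pi(w'(0,N])=\Pi(w'(0,\ell])$ for all $N\geq\ell$.
\end{enumerate}
In (iii), $\ell$ can be any common horizon of the $\A_{ij}$. Moreover, $w$ is weakly consistent if and only if $\A_{11}$ is uniformly bounded on $w$.
\end{theorem}
\begin{proof}
By recurrence, a positive circuit of $\G(w)$ has infinitely many disjoint copies, which make $\A_{11}$ unbounded. Without positive circuits, $\A_{11}=0$ on $F(w)$. This proves the last statement.

Lemmas~\ref{le:encoding}(b) and~\ref{le:baire} give (i)$\Rightarrow$(ii). Assume (ii), and let $\ell$ be a common horizon, which exists by Lemma~\ref{le:horizon}. By monotonicity, $\Pi(u)=\Pi(u(0,\ell])$ for each $\ell$-admissible word $u$ of length at least $\ell$, and $u(0,\ell]\in F_\ell(w)$. Hence, on all $\ell$-admissible words, $\Pi$ is bounded above and $\A_{11}$ vanishes. Lemma~\ref{le:encoding} now gives (iii). The implication (iii)$\Rightarrow$(i) is immediate.
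\end{proof}

\begin{example}\label{ex:irrational}
Rationality cannot be dropped. For irrational $\alpha\in(0,1)$, impose $x_1(k)=x_1(k-1)+\alpha$, $x_2(k)=x_2(k-1)+w_k$, and $0\leq x_2(k)-x_1(k)\leq2$. Every Sturmian schedule of slope $\alpha$ is consistent, but no periodic schedule is.
\end{example}

\section{Sturmian and primitive morphic graphs}\label{se:sturm}

A horizon is a finite certificate of uniform boundedness. We now look for a finite certificate of its failure. In this section, $w$ is Sturmian or primitive morphic.

\subsection{Definitions}

Fix a deterministic automaton $\D$ with states $Q$, and write $Qu=\{qu\mid q\in Q\}$. The finite graph $\HH_\ell$ has the nodes $(u,q)$ with $u\in F_\ell(w)$ and $q\in Qu$. For each $ua\in F_{\ell+1}(w)$, with suffix $u'$ of length $\ell$, and each $q\in Qu$, it has an arc
\[
(u,q)\longrightarrow(u',qa)\qquad\text{with label }a,\ \text{weight }f(q,a),\ \text{and frequency }\nu(ua).
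\]
We say that $\HH_\ell$ is a \emph{covering} if all the maps $q\mapsto qa$ from $Qu$ to $Qu'$ are bijections. This holds for large $\ell$. Indeed, $u$, $u'$, and $ua$ then contain a factor $z$ that minimizes $|Qz|$, so that $|Qu|=|Qu'|=|Qua|$.

In a covering, the frequencies form a positive circulation, so each connected component $Z$ is strongly connected. The number $d_Z\geq1$ of its nodes with first entry $u$ does not depend on $u$. A path from $(u,q)$ with label $y$ is \emph{legal} if $uy\in F(w)$. After its first $\ell$ steps, every run of $\D$ on a factor traces a legal path.

\begin{definition}
The \emph{drift} $\delta_Z$ of a component $Z$ of a covering is the sum, over its arcs, of frequency times weight. The component is \emph{flat} if the weights of its legal paths are bounded in absolute value.
\end{definition}

If $\HH_\ell$ is a covering and $u$ is a longer factor, then $Qu$ depends only on the last $\ell$ letters of $u$. Consequently, $\HH_{\ell'}$ is a covering for every $\ell'\geq\ell$. It projects onto $\HH_\ell$ by forgetting the older letters, and each legal path of $\HH_\ell$ lifts to it. The labels of its paths are $\ell'$-admissible.

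\subsection{Detecting $\infty$-weight paths}

We use the following theorem of Boshernitzan \cite{bosh}. Suppose that a minimal subshift over a finite alphabet has an invariant probability measure with $\limsup_N N\varepsilon_N>0$, where $\varepsilon_N$ is the least measure of a nonempty cylinder of length $N$. Then the subshift is uniquely ergodic. In particular, ergodic averages of continuous functions converge uniformly.

\begin{lemma}\label{le:criterion}
A deterministic automaton fails to be uniformly bounded on $w$ if and only if some covering $\HH_\ell$ has a component that has nonnegative drift and is not flat.
\end{lemma}
\begin{proof}
For a component $Z$, let $Y_Z$ be the subshift of infinite paths in $Z$ whose finite prefixes are legal, and let $T$ be the shift. Give the cylinder of the path from $(u,q)$ with label $y$ the measure $\nu(uy)/d_Z$. By the covering property, this defines an invariant probability measure. Let $S_N$ be the weight of the first $N$ arcs. The mean of $S_1$ is $\delta_Z/d_Z$.

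Suppose that all runs on factors have weight at most $M$, and let $\delta_Z\geq0$. The function $g=\sup_{N\geq0}S_N$ takes values in $[0,M]$ and satisfies $g-g\circ T-S_1\geq0$. The left-hand side has mean $-\delta_Z/d_Z\leq0$, so it vanishes almost everywhere. Hence $S_N=g-g\circ T^N\geq-M$ almost everywhere. Every legal path has positive measure, so $Z$ is flat.

Suppose now that $\D$ is not uniformly bounded. The number of components of a covering $\HH_\ell$ is nondecreasing in $\ell$ and at most $|Q|$. Choose $\ell$ for which it is maximal. Some component $Z$ has legal paths of arbitrarily large weight, and so it is not flat. It remains to show that $\delta_Z\geq0$.

We first prove that $Y_Z$ is minimal. Fix a legal path $\gamma$ in $Z$. For each node of $Z$, the labels of the paths that start there and contain $\gamma$ form a regular language. Take $\ell'\geq\ell$ from Lemma~\ref{le:monoid}(a) for a morphism recognizing these languages. Let $\gamma'$ be any legal path of length $\ell'$ in $Z$. By the choice of $\ell$, only one component of $\HH_{\ell'}$ lies above $Z$. It is strongly connected, so it has a path that starts with a lift of $\gamma'$ and ends with a lift of $\gamma$. The projection of this path contains $\gamma$ and has an $\ell'$-admissible label. By Lemma~\ref{le:monoid}(a), its first $\ell'$ arcs already contain $\gamma$. Thus $\gamma$ occurs in every $\gamma'$, which proves minimality.

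By (S2), Boshernitzan's theorem applies to $Y_Z$. Hence $S_N/N$ tends uniformly to $\delta_Z/d_Z$. A negative drift would bound the weights of all legal paths in $Z$ from above, so $\delta_Z\geq0$.
\end{proof}

The proof of the next lemma is in Appendix~\ref{ap:flat}.

\begin{lemma}\label{le:flat}
It is decidable whether a component is flat. If $w$ is Sturmian, a component is flat if and only if all its circuits have weight $0$.
\end{lemma}

\begin{theorem}\label{th:automata}
Let $w$ be Sturmian or primitive morphic, and let $\A$ be an automaton with integer weights.
\begin{enumerate}[label=(\alph*)]
\item One can decide whether $\A$ is uniformly bounded on $w$, and compute a horizon if it is.
\item If $w$ is unbiased and $\A$ is pointwise bounded on $w$, then $\A$ is uniformly bounded on $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Run two searches in parallel. The first looks for a horizon. The second enumerates the channels of $\A$ and the coverings of their automata, and looks for a component that has nonnegative drift and is not flat. All tests are effective by (S3) and Lemma~\ref{le:flat}. By Lemma~\ref{le:horizon}, the first search succeeds exactly when $\A$ is uniformly bounded. By Lemmas~\ref{le:channel} and~\ref{le:criterion}, the second succeeds exactly when it is not.

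(b) By Lemma~\ref{le:channel}, we may assume that $\A$ is deterministic. Let $Z$ be a component of a covering $\HH_\ell$ with $\delta_Z\geq0$. By Lemma~\ref{le:criterion}, it suffices to show that $Z$ is flat.

Consider the $d_Z$ infinite paths that start at the nodes of $Z$ with first entry $w(0,\ell]$ and read the rest of $w$. By the covering property, after $k$ steps they occupy all nodes of $Z$ with first entry $w(k,k+\ell]$. Their total weight after $N$ steps is therefore
\[
\sum_{k=0}^{N-1}h(w(k,k+\ell+1]),\qquad\text{where }h(ua)=\sum_{q:\,(u,q)\in Z}f(q,a).
\]
The function $h$ has mean $\delta_Z$. Each of the $d_Z$ weights is bounded above, by pointwise boundedness. So the total is bounded above, which forces $\delta_Z=0$. As $w$ is unbiased, the total is also bounded below. It follows that each of the $d_Z$ weights is bounded in both directions. Every legal path in $Z$ is a segment of one of these infinite paths, so $Z$ is flat.
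\end{proof}

\begin{remark}\label{re:converse}
Every deterministic automaton can be turned into precedence constraints. In mode $a$, impose $x_{qa}(k)\geq f(q,a)+x_q(k-1)$ and $x_*(k)\geq x_q(k)$ for all $q$, together with $x_*(k)=x_*(k-1)$. By Theorem~\ref{th:gallai}, a schedule is consistent if and only if the automaton is pointwise bounded on it.

Suppose that $w$ is not unbiased, as witnessed by $h:F_\ell(w)\to\Z$. Take the automaton that remembers $\ell-1$ letters and has weights $h$, extended by $0$. It is pointwise bounded on $w$. Its graph $\HH_{\ell-1}$ is a connected covering that has drift $0$ and is not flat. By Lemmas~\ref{le:criterion} and~\ref{le:baire}, $w$ is then consistent while some schedule in its hull is not. So unbiasedness is also necessary for consistency always to pass from $w$ to its hull.
\end{remark}

\begin{example}
Consistency cannot be inferred from that of close periodic approximations. Take two states, with loops of weights $+1$ and $-1$ for the letter $0$, and let the letter $1$ exchange them with weight $0$. Consider the constraints of Remark~\ref{re:converse}. Under a mechanical schedule of slope $r/s$ with $r$ odd, every run has weight $0$ over $2s$ letters. These schedules are consistent, and their slopes are dense in $(0,1)$.

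Nevertheless, no Sturmian schedule is consistent. The graph $\HH_0$ is a connected covering with drift $0$ and a circuit of weight $1$. By Lemmas~\ref{le:flat} and~\ref{le:criterion} and Theorem~\ref{th:automata}(b), the automaton is not pointwise bounded.
\end{example}

\section{Consistency of P-time event graphs}\label{se:pteg}

\subsection{Dynamics under a schedule}

Consider a P-TEG with transitions $t_1,\dots,t_n$ and at most one initial token per place. Let $x_i(k)$ be the time of the $k$-th firing of $t_i$. A place from $t_j$ to $t_i$ with $s\in\{0,1\}$ initial tokens has a window $[\tau^-_a,\tau^+_a]$ in each mode $a$, where $\tau_a^+$ may be infinite. For $k\geq1$, the dynamics consists of the inequalities
\[
\tau^-_{w_k}\leq x_i(k)-x_j(k-s)\leq\tau^+_{w_k}\quad\text{for each place},\qquad x(k)\geq x(k-1).
\]
Under \emph{loose} initial conditions, $x(0)$ is free. Under \emph{strict} initial conditions, all its entries equal the initial time. These are the notions of consistency and strict consistency of Section~\ref{se:graphs}. For a constant schedule, they are equivalent to those of \cite{ZR}.

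\begin{example}\label{ex:buffer}
Let $\Sigma=\{0,1\}$. Connect $t_1$ to $t_2$ by an empty place with window $[0,+\infty)$. Give each transition a self-loop with one token, with window $[1,1]$ for $t_1$ and $[2a,2a]$ in mode $a$ for $t_2$. Then
\[
x_2(N)-x_1(N)=x_2(0)-x_1(0)+S(N),\qquad S(N)=\sum_{k=1}^N(2w_k-1).
\]
Every schedule is weakly consistent. A schedule is consistent if and only if $\inf_NS(N)>-\infty$, and strictly consistent if and only if $S(N)\geq0$ for all $N$.
\end{example}

\subsection{Consistency with loose and strict initial conditions}

We consider the following two decision problems.

\medskip\noindent
SCHEDULE CONSISTENCY LOOSE (resp., STRICT)\\
\textbf{Instance:} Precedence constraints with rational constants for each mode, for example those of a P-TEG, and a schedule $w$.\\
\textbf{Question:} Is $w$ consistent (resp., strictly consistent)?

\begin{theorem}\label{th:main}
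Let the constants be rational.
\begin{enumerate}[label=(\alph*)]
\item For Sturmian and for primitive morphic schedules $w$, one can decide whether $w$ is weakly consistent, and whether every schedule in its hull is consistent.
\item SCHEDULE CONSISTENCY LOOSE and STRICT are decidable for Sturmian schedules and for unbiased primitive morphic schedules, in particular for the Thue--Morse schedule. If such a schedule is consistent, one can compute $\ell$ such that every $\ell$-admissible schedule is consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{th:local} and~\ref{th:automata}(a).

The schedules in (b) are unbiased, by assumption or by Lemma~\ref{le:unbiased}. If $w$ is consistent, all $\A_{ij}$ are pointwise bounded on it, and hence uniformly bounded by Theorem~\ref{th:automata}(b). The converse is part of Theorem~\ref{th:local}. So Theorem~\ref{th:automata}(a) decides consistency.

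If the answer is negative, $w$ is not strictly consistent either. Otherwise we obtain a common horizon $\ell$, for which Theorem~\ref{th:local}(iii) holds. By Lemma~\ref{le:encoding}(c), $w$ is then strictly consistent if and only if $\Pi(w(0,\ell])$ has no positive entry.
\end{proof}

Thus, with rational time windows, an irrational product mix is never a threshold.

\begin{corollary}
Let the constants be rational, and let $w$ be Sturmian with slope $\alpha$. There is $\varepsilon>0$ with the following property. If $w$ is consistent, so is every mechanical schedule with slope in $(\alpha-\varepsilon,\alpha+\varepsilon)$. If $w$ is not consistent, no Sturmian schedule with slope in this interval is.
\end{corollary}
\begin{proof}
Fix $\ell$. For $\alpha'$ close to $\alpha$, the cyclic order of $0,-\alpha',\dots,-\ell\alpha'$ is the same as for $\alpha$. Hence the mechanical schedules of slope $\alpha'$ are $\ell$-admissible, and the Sturmian ones contain all of $F_\ell(w)$. The first claim now follows from Theorem~\ref{th:main}(b).

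If $w$ is not consistent, the algorithm says so after reading a finite prefix. For irrational $\alpha'$ close to $\alpha$, some Sturmian schedule of slope $\alpha'$ has the same prefix, and is therefore not consistent. By the first claim, applied at $\alpha'$, no schedule of that slope is consistent.
\end{proof}

\subsection{Consistency under arbitrary primitive morphic schedules}

Given $M\in\Z^{d\times d}$ and $z\in\Z^d$, let $r_k=(M^kz)_1$, in ordinary algebra. The \emph{positivity problem} asks whether $r_k\geq0$ for all $k\geq0$. The \emph{ultimate positivity problem} asks the same for all large $k$. To our knowledge, the decidability of both is open; either would entail advances in Diophantine approximation \cite{OW}. The two problems match the two kinds of initial conditions.

\begin{theorem}\label{th:hard}
From $M$ and $z$, one can compute a primitive morphic schedule for the P-TEG of Example~\ref{ex:buffer} that is strictly consistent if and only if $r_k\geq0$ for all $k$, and consistent if and only if $r_k\geq0$ for all large $k$.
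\end{theorem}
\begin{proof}
Let $\kappa=\max\{1,\max_i|z_i|\}$ and $\rho=\max\{3,\max_i\sum_j|M_{ij}|\}$. Take letters $c_0,\dots,c_d$ and $\bar c_0,\dots,\bar c_d$. The word $\bar u$ is obtained by reversing $u$ and exchanging barred and unbarred letters, and $c^{-m}$ stands for $\bar c^{\,m}$. With $U=c_0\bar c_0c_1\bar c_1\cdots c_d\bar c_d$, define
\[
\sigma(c_0)=c_0^2\,c_1\,\bar c_0^{\,2}\,c_0^\rho\,\bar c_1\,U,\qquad
\sigma(c_i)=c_1^{M_{i1}}\cdots c_d^{M_{id}}\,U\ \ (i\geq1),\qquad
\sigma(\bar c_i)=\overline{\sigma(c_i)}\ \ (i\geq0).
\]
Every image contains all letters. Define an additive value by $f(c_0)=\kappa$, $f(c_i)=z_i$ for $i\geq1$, and $f(\bar c_i)=-f(c_i)$. By induction, $f(\sigma^k(c_0))=P_k:=\kappa\rho^k$, and $f(\sigma^k(c_i))=(M^kz)_i\in[-P_k,P_k]$ for $i\geq1$.

Call the words $\sigma^k(c)$ \emph{$k$-blocks}. At the boundaries of the $k$-blocks inside a $(k+1)$-block, the partial sums of $f$ have absolute value at most $(\rho+1)P_k$. Since $\rho+3\leq2\rho$, induction shows that all partial sums of a $k$-block lie in $[-2P_k,2P_k]$.

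Let $m_k\leq0$ be the least value of a prefix of $\sigma^k(c_0)$, and consider the partial sums of $\sigma^{k+1}(c_0)$. Over a block $\sigma^k(c_0)$, their minimum is $m_k$ plus the value at the left end. Over a block $\sigma^k(\bar c_0)$, it is $m_k$ plus the value at the right end. The least of these end values is $\min\{0,r_k\}$. Every other block starts at a value of at least $2P_k$, so the sums stay nonnegative on it. Therefore $m_0=0$ and
\[
m_{k+1}=m_k+\min\{0,r_k\}.
\]
Finally, let $\theta(c)=1^{\kappa+f(c)}0^{\kappa-f(c)}$. Along $\theta(c)$, the sum $S$ first rises and then falls, with total change $2f(c)$. Hence $\inf_NS(N)=2\sum_k\min\{0,r_k\}$. As the $r_k$ are integers, Example~\ref{ex:buffer} gives both claims.
\end{proof}

\section{Conclusions}

With rational time windows, the consistency test for ultimately periodic graphs has a counterpart for Sturmian and unbiased primitive morphic schedules. A computable horizon takes the place of the bound $n^2$ of \cite{ZR}.

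Two questions remain. The first concerns complexity. For Sturmian schedules, the number of letters read cannot be bounded in terms of the net alone, since Example~\ref{ex:buffer} requires comparing the slope with $1/2$. For a fixed schedule, such as the Fibonacci word, we do not know whether polynomial time is possible. The second question is whether Theorem~\ref{th:hard} has a converse: would oracles for positivity and ultimate positivity decide consistency under every primitive morphic schedule?

\appendix

\section{Proof of Lemma~\ref{le:monoid}}\label{ap:monoid}

Let $S$ be the monoid. Choose a factor $v$ for which $I=S\varphi(v)$ has least size. Every factor containing $v$ also attains the minimum, so we may take $|v|\geq m$. If $vr$ is a factor that ends with $v$, then $I\varphi(r)=S\varphi(vr)\subseteq I$. By minimality, right multiplication by $\varphi(r)$ permutes $I$.

Deleting a prefix of $w$ does not change its factors, so assume that $w=vw'$. A position $j\geq0$ is a \emph{cut} if $vw'(0,j]$ ends with $v$. In that case, let $g_j$ be the permutation of $I$ induced by $w'(0,j]$. Permutations are composed from left to right. For a prefix $p$ of $w'$, a \emph{$p$-cut} is a cut followed by $p$.

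Let $G_p$ be the set of permutations that equal $g_j$ for infinitely many $p$-cuts $j$. These sets are nonempty and decrease as $p$ grows, so they equal a fixed set $G$ for all long $p$. For such $p$, we have:
\begin{itemize}
\item[$(*)$] If a $p$-cut $j$ is followed by $pz$, and $g\in G$, then infinitely many $p$-cuts $j'$ are followed by $pz$ and satisfy $g_{j'}=gg_j$.
\end{itemize}
Indeed, take $j'=i+j$, where $i$ is a $p'$-cut with $g_i=g$, and $p'=w'(0,j]pz$.

By $(*)$, $Gg_j\subseteq G$ for each $p$-cut $j$. Hence $G$ is a group and contains all these $g_j$. The segment between two $p$-cuts $i\leq j$ induces $g_i^{-1}g_j\in G$. Since $G$ contains the identity, there is a prefix $t$ of $w'$ that ends with $v$ and induces the identity. From now on, fix $p$ with $G_p=G$ and with $t$ as a prefix.

Let $R$ be such that every factor of length $R$ contains $vp$. By $(*)$, there is a prefix $P$ of $w'$ with the following property: for each $g\in G$ and each factor $vpz$ of length at most $R$, some $p$-cut $j$ with $g_j=g$ is followed by $pz$ inside $P$.

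(a) Let $\ell>R$ be such that every factor of length $\ell$ contains $vP$. Let $u$ be $\ell$-admissible and longer than $\ell$. Write $u=svu'$, where $u'$ starts with $P$ and $|svP|\leq\ell$. Using the last occurrence of $vp$ in $u$, write $u'=rpz$. Then $|vpz|\leq R$, so $vpz\in F(w)$.

Two consecutive occurrences of $vp$ in $u$ span at most $R+1$ letters, and so they span a factor of $w$. Thus $r$ is a concatenation of segments between $p$-cuts, and it induces some $g\in G$. Now $P$ has a prefix $r'pz$ in which $r'$ induces $g$. Since $\varphi(sv)\in I$, the prefix $svr'pz$ of $u$ has image $\varphi(u)$.

The reversed factors of $w$ are also the factors of a uniformly recurrent word. Applying the result to that word and to the opposite monoid gives the statement on suffixes.

(b) Let $j_0=0$, and let $j_{k+1}$ be the first $p$-cut $j\geq j_k+|p|$ for which $g_j$ is the identity. Each occurrence of $vP$ contains a $p$-cut with the identity permutation. Hence the words $w'(j_k,j_{k+1}]$ have bounded length and form a finite set $B$. They start with $p$ and end with $v$. If $bp$ were a proper prefix of $b'p$, the cut that ends $b'$ would not have been the first one available. So (C1) holds.

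Let $e=\varphi(t)$, which lies in $I$. Since $t$ induces the identity, $e^2=e$. For $b=tr\in B$, both $b$ and $t$ induce the identity, and hence so does $r$. Thus $\varphi(b)=e\varphi(r)=e$. \qed

\section{Proof of Lemma~\ref{le:channel}}\label{ap:channel}

(a) Fix a channel and $q\in K$. Let $v'$ and $p'$ be the suffix of $v$ and the prefix of $p$ that (C2) provides for $q$. Consider a run of the channel automaton on a factor $w(k,N]$ of the given schedule. It may first complete a word whose beginning is stored in its starting state. It then reads some complete words $\tilde b_1\cdots\tilde b_m$, and collects no further weight. If $m\leq2$, its weight is bounded.

If $m\geq3$, then $w(k,N]$ contains $p\tilde b_2\cdots\tilde b_m=b_2\cdots b_mp$, and hence contains $u=v'b_3\cdots b_mp'$. Up to an additive constant, $\A(u)$ is at least $(M_{b_3}\otimes\dots\otimes M_{b_m})_{qq}$. By \eqref{eq:channel}, the run has weight at most $\A(u)$ plus a constant that depends only on the channel. For fixed $k$ and a fixed starting state, the position where $u$ starts does not depend on $N$. Both claims follow.

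(b) Take $\ell_0$ from Lemma~\ref{le:monoid}(a) for $\beta$. Then take $v,p,B,e$ from Lemma~\ref{le:monoid}(b), with $|v|,|p|\geq\ell_0$. A suffix of $w$ is divided into blocks from $B$, and every factor has an occurrence after the first block. Consider an accepting run on such an occurrence, and let $q_0,\dots,q_m$ be its states at the block boundaries. A run that meets no boundary has bounded length.

By the choice of $\ell_0$, each $q_i$ is reached from an initial state by at most $\ell_0$ letters that end at its boundary. Likewise, it reaches a final state by at most $\ell_0$ letters that start there. Thus each $q_i$ satisfies (C2).

Split the sequence at the last occurrence of $q_0$, move on by one block, and repeat. In this way, the run is divided into at most $|Q|$ closed runs on whole blocks, and pieces of bounded total length. Consider a nonempty closed run at a state $q$, reading $b_1\cdots b_s$, and let $K$ be the set of its states at block boundaries. The idempotent relation $e$ is transitive, so $K\times K\subseteq e$. Hence $(v,p,B,K)$ is a channel; let $\D_K$ be its automaton. By \eqref{eq:channel}, the closed run has weight at most
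\[
(M_{b_1}\otimes\dots\otimes M_{b_s})_{qq}\leq\D_K(\tilde b_1\cdots\tilde b_s)+2\Delta.
\]
The word $\tilde b_1\cdots\tilde b_s$ is a factor of $w$, because each block is followed by $p$. There are finitely many sets $K$, so $\A$ is uniformly bounded. \qed

\section{Proof of Lemma~\ref{le:flat}}\label{ap:flat}

View a component $Z$ of a covering $\HH_\ell$ as an automaton in which all nodes are initial and final. A path whose label is a factor is legal after its first $\ell$ arcs. So $Z$ is flat if and only if this automaton, and the one with opposite weights, are uniformly bounded on $w$. By Lemma~\ref{le:horizon}, flatness is equivalent to the following property:
\begin{itemize}
\item[$(**)$] For some $\ell'\geq\ell$, the paths of $Z$ with $\ell'$-admissible labels have weights bounded in absolute value.
\end{itemize}

\emph{Sturmian schedules.} If all circuits of $Z$ have weight $0$, then $Z$ is flat. Conversely, $(**)$ implies that all circuits of $\HH_{\ell'}$ above $Z$ have weight $0$. Components are strongly connected, so this part of $\HH_{\ell'}$ has a potential $g$: the weight of each arc is the value of $g$ at its target minus the value at its source.

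We show that a potential above $Z$ in $\HH_{k+1}$ descends to $\HH_k$, for each $k\geq\ell$. It suffices to prove that $g(0u,q)=g(1u,q)$ when both $0u$ and $1u$ belong to $F_{k+1}(w)$. Since $|F_j(w)|=j+1$ for all $j$, exactly one factor of each length has two left extensions. The one of length $k+1$ must extend the one of length $k$, so it is $ua$ for some letter $a$. Thus $(0u,q)$ and $(1u,q)$ both have an arc of weight $f(q,a)$ to $(ua,qa)$, and their potentials agree. By induction, $Z$ has a potential, so its circuits have weight $0$.

\emph{Primitive morphic schedules.} Add a sink and transitions of weight $0$ to make $Z$ a deterministic automaton. This does not affect the boundedness of the weights of runs. There are finitely many maps on its states. Hence we can compute $s\geq0$ and $r\geq1$ such that $\theta\sigma^s(c)$ and $\theta\sigma^{s+r}(c)$ induce the same map, for every letter $c$. Replace $\theta$ by $\theta\sigma^s$ and $\sigma$ by $\sigma^r$. The schedule is unchanged, and the map induced by $\theta\sigma^k(c)$ no longer depends on $k$.

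Form a graph $H$ on the pairs $(q,c)$ of a state and a letter, and let $D$ be its number of nodes. It has an arc from $(q,c)$ to $(q\,\theta(c),c')$ whenever $cc'$ is a factor of the fixed point of $\sigma$. Let $f_k(q,c)$ be the weight of the run from $q$ on $\theta\sigma^k(c)$. If $\sigma(c)=a_1\cdots a_m$, then
\[
f_{k+1}(q,c)=\sum_{i=1}^m f_k(q\,\theta(a_1\cdots a_{i-1}),a_i).
\]
Thus $f_k=J^kf_0$, in ordinary algebra, for a computable $D\times D$ matrix $J$. We claim that $Z$ is flat if and only if $f_D$ sums to $0$ on each elementary circuit of $H$, which is a finite test.

Apart from two ends of bounded length, a run on a factor of $w$ corresponds to a path of $H$ with node weights $f_D$. So the condition implies flatness. Conversely, assume $(**)$. For large $k$, all words $\theta\sigma^k(c)$ have length at least $\ell'$. Then $\theta\sigma^k$ maps the letter sequence of any path of $H$ to an $\ell'$-admissible word. Repeating a circuit shows that $f_k$ sums to $0$ on it. As a function of $k$, this sum satisfies the recurrence given by the characteristic polynomial of $J$. A sequence that satisfies a linear recurrence of order $D$ and is eventually zero vanishes from index $D$ on. This proves the claim. \qed

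\begin{thebibliography}{99}\small

\bibitem{altman} Altman E, Gaujal B, Hordijk A. Balanced sequences and optimal routing. Journal of the ACM. 2000;47(4):752--775.

\bibitem{lee} Lee TE, Park SH. An extended event graph with negative places and tokens for time window constraints. IEEE Transactions on Automation Science and Engineering. 2005;2(4):319--332.

\bibitem{munier} Munier Kordon A. A graph-based analysis of the cyclic scheduling problem with time constraints: schedulability and periodicity of the earliest schedule. Journal of Scheduling. 2011;14(1):103--117.

\bibitem{declerck} Declerck P. From extremal trajectories to token deaths in P-time event graphs. IEEE Transactions on Automatic Control. 2011;56(2):463--467.

\bibitem{weak} Zorzenon D, Balun J, Raisch J. Weak consistency of P-time event graphs. IFAC-PapersOnLine. 2022;55(40):19--24.

\bibitem{switched} Zorzenon D, Komenda J, Raisch J. Switched max-plus linear-dual inequalities: cycle time analysis and applications. Discrete Event Dynamic Systems. 2024;34(1):199--250.

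\bibitem{ZR} Zorzenon D, Raisch J. Infinite precedence graphs for consistency verification in P-time event graphs. arXiv:2504.05056; 2025.

\bibitem{ASW} Artstein-Avidan S, Sadovsky S, Wyczesany K. A Rockafellar-type theorem for non-traditional costs. arXiv:2011.13263; 2020.

\bibitem{carton} Carton O, Thomas W. The monadic theory of morphic infinite words and generalizations. Information and Computation. 2002;176(1):51--65.

\bibitem{semenov} Muchnik A, Semenov A, Ushakov M. Almost periodic sequences. Theoretical Computer Science. 2003;304:1--33.

\bibitem{mairesse} Mairesse J. Products of irreducible random matrices in the (max,+) algebra. Advances in Applied Probability. 1997;29(2):444--477.

\bibitem{almeida} Almeida J. Profinite groups associated with weakly primitive substitutions. Journal of Mathematical Sciences. 2007;144(2):3881--3903.

\bibitem{gaubert} Gaubert S. Performance evaluation of (max,+) automata. IEEE Transactions on Automatic Control. 1995;40(12):2014--2025.

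\bibitem{veech} Veech WA. Strict ergodicity in zero dimensional dynamical systems and the Kronecker--Weyl theorem mod 2. Transactions of the American Mathematical Society. 1969;140:1--33.

\bibitem{density} Berth\'e V, Goulet-Ouellet H, Nyberg-Brodda CF, Perrin D, Petersen K. Density of group languages in shift spaces. Preprint; 2024.

\bibitem{bosh} Boshernitzan MD. A condition for unique ergodicity of minimal symbolic flows. Ergodic Theory and Dynamical Systems. 1992;12(3):425--428.

\bibitem{GH} Gottschalk WH, Hedlund GA. Topological dynamics. American Mathematical Society; 1955.

\bibitem{adam} Adamczewski B. Balances for fixed points of primitive substitutions. Theoretical Computer Science. 2003;307(1):47--75.

\bibitem{BC} Berth\'e V, Cecchi Bernales P. Balancedness and coboundaries in symbolic systems. Theoretical Computer Science. 2019;777:93--110.

\bibitem{fogg} Pytheas Fogg N. Substitutions in dynamics, arithmetics and combinatorics. Lecture Notes in Mathematics 1794. Springer; 2002.

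\bibitem{queffelec} Queff\'elec M. Substitution dynamical systems: spectral analysis. 2nd ed. Lecture Notes in Mathematics 1294. Springer; 2010.

\bibitem{OW} Ouaknine J, Worrell J. Positivity problems for low-order linear recurrence sequences. In: ACM-SIAM Symposium on Discrete Algorithms; 2014. p. 366--379.

\end{thebibliography}

\end{document}
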